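# Optimal Partial Order Reduction for Conformance Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system can only be observed through experiments, one often still knows which of its actions commute. Grey-box checking uses this knowledge to test one sequence per Mazurkiewicz trace. We ask how many tests it can really save, and answer up to a constant factor. Checking a model with $k$ states against a system with at most $d$ extra states takes $\Theta(k^2\rho^d)$ tests, where $\rho$ is the growth rate of traces counted by their *number of prefixes*. For every connected dependence relation that allows some commutation, this is exponentially less than one test per trace. The base $\rho$ is within a factor 1.62 of the largest eigenvalue of the dependence relation, and it can be close to the square root of the previous base.

## 1 Introduction

Verifying a system whose model is missing requires learning it, and the expensive step of learning is conformance testing [1, 13]. To compare a candidate with $k$ states to a black box with at most $k+d$ states, the Vasilevskii-Chow algorithm [15, 2] uses $O(k^2|\Sigma|^{d+1})$ tests. Without further information this is optimal [15]. Elkind, Genest, Peled and Qu [4, Section 6.3] observed that the architecture of a concurrent system does give further information: actions of different components commute. Their tester keeps one sequence in each commutation class, or *trace*. This replaces the base $|\Sigma|$ by the growth rate $\gamma$ of the number of traces of a given length.

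In this paper, we ask whether all these traces are needed. One might expect so, since a fault can be hidden behind any trace. However, hiding it takes states. An automaton that waits for a trace must follow all its interleavings, so it spends a state on every prefix of the trace, and a concurrent trace has more prefixes than letters. We show that no faulty system can avoid this expense: it suffices to explore the traces with at most $d+1$ nonempty prefixes.

There are $\Theta(\rho^d)$ such traces, for a constant $\rho$, and we prove a matching lower bound of $\Omega(k^2\rho^d)$ tests, even for adaptive randomized testers. This extends Vasilevskii's theorem to every alphabet that is not fully commutative. We then compare $\rho$ with $\gamma$. We always have $\sqrt\gamma<\rho\le\gamma$, and the second inequality is strict for connected architectures with some concurrency. For $l$ workers that synchronize on two global actions, the base drops from about $l/\ln l$ to $\Theta(\sqrt l)$.

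The closest ideas come from model checking. Unfoldings are truncated using *adequate orders*, and our completeness proof borrows such an order from Esparza and Römer [6, 5]. Cutoffs allow exploring fewer than one execution per trace [14], but they compare states, which a tester cannot see. Local first search [12] discards traces according to their number of maximal events, in order to check local properties of a known system. The number of prefixes of a random trace was studied by Goldwurm [7]. Later work on complete test suites treats restricted inputs [11], restricted fault models [10] and other kinds of automata [9], while compositional learning [8] relies on an equivalence oracle. To our knowledge, the bound of [4] had not been improved, and no matching lower bound was known for a nonempty independence relation.

## 2 Preliminaries

As in [4], automata are deterministic, their transition functions are partial, and all states are final. The states of the minimal automaton of a prefix-closed language $L$ are its nonempty residuals $u^{-1}L$.

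We fix an alphabet $\Sigma$, a reflexive and symmetric *dependence* relation $D$, and its complement $I$. The *dependence graph* joins distinct dependent letters. We assume that it has at least one edge (see Remark 1 for the other case). Let $\mu\ge1$ be its largest eigenvalue, so that $\lambda=1+\mu$ is the largest eigenvalue of the 0/1 matrix of $D$. Asymptotic constants depend only on $(\Sigma,D)$.

We recall standard facts on traces [3].

- Two words are equivalent if they are related by swaps of adjacent independent letters. The classes are the *traces*, and they form a cancellative monoid. The lexicographically least word of a trace is its *lexicographic normal form* (LNF).
- A trace is determined by its projections on the sets $\{a,b\}$ with $(a,b)\in D$ (the *projection lemma*).
- A trace is a labeled partial order of *events*. Events with dependent labels are comparable, and an event and an immediate successor have dependent labels.
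- If $t=sy$, then $s$ is a *prefix* and $y$ a *suffix* of $t$. Prefixes correspond bijectively to downward closed sets of events.

Let $\gamma$ be the limit of the $r$-th root of the number of traces of length $r$.

A *chain* is a totally ordered trace. Chains correspond to the words whose consecutive letters are dependent, so there are between $\lambda^{r-1}$ and $|\Sigma|\lambda^{r-1}$ chains of length $r$.

We write $s;t$ for the product $st$ when every event of $s$ precedes every event of $t$, and call this product *sequential*. This happens exactly when the label of every maximal event of $s$ depends on the label of every minimal event of $t$.

## 3 Our Model

An automaton is *closed* if its language is a union of traces. For instance, a product of components over alphabets $\Sigma_1,\dots,\Sigma_l$ is closed for $D=\bigcup_i\Sigma_i^2$.

We are given a minimal closed candidate $\mathcal A$ with $k$ states, and a closed black box $\mathcal G$ whose minimal automaton has at most $k+d$ states. A *test* resets $\mathcal G$, inputs a word, and observes how much of it is executed. We must decide whether $\mathcal L(\mathcal G)=\mathcal L(\mathcal A)$. A word in exactly one of these languages is a *discrepancy*. Randomized testers may err with probability $1/3$.

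The *cost* $c(t)$ of a trace $t$ is its number of nonempty prefixes. Let $N(r)$ be the number of traces of cost at most $r$.

As a running example, consider $l$ *workers*, where worker $i$ has the alphabet $\{a_i,\mathbf{commit},\mathbf{abort}\}$. The trace $a_1\,\mathbf{commit}\,a_2$ has cost 3, while $a_1a_2a_3$ has cost 7.

Downward closed sets correspond to antichains. Hence, if $\iota(t)$ is the number of pairs of incomparable events of $t$,
$$c(t)\ge |t|+\iota(t).\tag{1}$$
The prefixes of $st$ include those of $s$, and the traces $st'$ with $t'$ a prefix of $t$. In a sequential product there are no others. Thus
$$c(st)\ge c(s)+c(t),\qquad c(s;t)=c(s)+c(t).\tag{2}$$

Let $c(t)\le r+r'$, and cut a word of $t$ after its longest initial segment $s$ of cost at most $r$. By (2), either $t=s$, or $t=sas'$ with $a\in\Sigma$ and $c(s')<r'$. So $N(r+r')\le2|\Sigma|N(r)N(r')$. By Fekete's lemma, the limit
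$$\rho=\lim_{r\to\infty}N(r)^{1/r}\quad\text{exists, and}\quad N(r)\ge\frac{\rho^r}{2|\Sigma|}.\tag{3}$$
Cost is at least length, with equality for chains. Therefore $2\le\lambda\le\rho\le\gamma$.

## 4 Counting Traces by Their Prefixes

One test can have many incomparable traces as prefixes, and so it can look for many faults at once. To obtain tight bounds, we need $\Omega(N(r))$ traces of cost $r$, no two of which are prefixes of the same test. We find them by showing that a typical trace of bounded cost is sequential near both ends.

### 4.1 Pyramids

Following Viennot [16], a *pyramid* is a trace with a least event. The label of this event is its *base*.

We use the following standard factorization. Let $e_1,\dots,e_j$ be distinct events of $t$, listed compatibly with the order of $t$, such that every event is above or equal to one of them. Let $t_i$ consist of the events $e\ge e_i$ for which $e\ge e_{i'}$ fails for all $i'>i$. Then $t=t_1\cdots t_j$, and $t_i$ is a pyramid with least event $e_i$. We say that we *split* $t$ at $e_1,\dots,e_j$.

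**Proposition 1** *Let $a\in\Sigma$ and $0<x<1/(1+\mu^2)$. The sum of $x^{|t|}$ over all pyramids $t$ with base $a$ is at most $x/(1-(1+\mu^2)x)$. Consequently, $\gamma\le1+\mu^2<\lambda^2\le\rho^2$.*

*Proof.* Call a pyramid *simple* if its base occurs only once. We encode a simple pyramid $t$ with base $a$ by a walk $\omega(t)$ from $a$ to $a$ in the dependence graph. The walk has $2(|t|-1)$ edges and visits only letters of $t$.

Set $\omega(a)=a$. If $t=at'$ with $t'$ nonempty, split $t'$ at its minimal events, taken in a fixed order. Then split each resulting pyramid at the occurrences of its base. This gives $t=at_1\cdots t_j$, where each $t_i$ is simple, does not contain $a$, and has a base adjacent to $a$. Set
$$\omega(t)=a\,\omega(t_1)\,a\,\omega(t_2)\,a\cdots\omega(t_j)\,a.$$
This walk has $\sum_i2|t_i|=2(|t|-1)$ edges. Cutting it at the occurrences of $a$ recovers the walks $\omega(t_i)$, so $\omega$ is injective by induction.

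Hence there are at most $\mu^{2r-2}$ simple pyramids with base $a$ and length $r$, and their series is at most $Q=x/(1-\mu^2x)<1$. Every pyramid is a product of simple pyramids with the same base. The sum in the statement is therefore at most $Q/(1-Q)=x/(1-(1+\mu^2)x)$.

Splitting at minimal events writes any trace as a product of at most $|\Sigma|$ pyramids. So $\sum_tx^{|t|}$, taken over all traces, converges for $x<1/(1+\mu^2)$. This bounds $\gamma$. □

### 4.2 Keys

An *$a$-key* is a trace with a least and a greatest event, both labeled $a$. Keys have the following property.

> (K) Two $a$-keys of the same cost that are prefixes of a common trace are equal.

Indeed, their greatest events are comparable in the common trace, so one key is a prefix of the other. A proper prefix would have smaller cost.

For $r\ge1$, let $F_a(r)\ge1$ be the number of $a$-keys of cost exactly $r$, and let $F(r)=\max_aF_a(r)$. The product of two $a$-keys is sequential and is an $a$-key. By (2), (K) and cancellation,
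$$F_a(r+r')\ge F_a(r)F_a(r').$$
So $F$ is nondecreasing. Also $F_a(r)^j\le N(jr)$ for all $j$, which gives $F(r)\le\rho^r$.

**Proposition 2** *We have $N(r)=\Theta(\rho^r)$ and $F(r)=\Theta(\rho^r)$.*

*Proof.* A *block* is a nonempty trace whose incomparability graph is connected. The components of the incomparability graph of a partial order are totally ordered, so every trace is, in a unique way, a sequential product of blocks. By (1), a block $B$ has cost at least $2|B|-1$. Since $\gamma<\rho^2$,
$$\sum_B\rho^{-c(B)}\le\rho\sum_B(\rho^{-2})^{|B|}<\infty.$$
Let $g(i)$ count the pairs $(B,B')$, each a block or empty, with $c(B)+c(B')\le i$. Since $\rho>1$, it follows that $\sum_ig(i)\rho^{-i}<\infty$.

Call a trace $s$ *inner* if $a;s;b$ is sequential for some letters $a,b$. The empty trace is inner, with $a=b$. Let $M(r)$ count the inner traces of cost exactly $r$. Removing the first and last blocks of a trace leaves an inner trace, and the costs add up. Therefore
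$$N(r)\le\sum_{i=0}^rg(i)M(r-i).$$

If $a;s;b$ is sequential, then $a$ and $b$ lie in the same component of the dependence graph. For each such pair of letters, fix a chain $y_{b,a}$ of exactly $|\Sigma|$ letters from $b$ to $a$. Then $a\,s\,y_{b,a}$ is an $a$-key of cost $c(s)+h$, where $h=|\Sigma|+1$. For fixed $a,b$, this key determines $s$. Hence $M(r)\le|\Sigma|^2F(r+h)$. Together with (3), we get
$$\frac1{2|\Sigma|}\le\frac{N(r)}{\rho^r}\le|\Sigma|^2\rho^h\sum_{i=0}^r\frac{g(i)}{\rho^i}\cdot\frac{F(r-i+h)}{\rho^{\,r-i+h}}.$$

The last fraction is at most 1, so $N(r)=\Theta(\rho^r)$. For the same reason there is an $i_0$, independent of $r$, such that the terms with $i>i_0$ contribute at most $1/(4|\Sigma|)$ to the right-hand side. As $F$ is nondecreasing, the other terms contribute $O(F(r+h)/\rho^r)$. Thus $F(r+h)=\Omega(\rho^r)$. □

In particular, $\rho$ can be computed to any precision. It lies between $F(r)^{1/r}$ and $(2|\Sigma|N(r))^{1/r}$, and both converge to it.

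## 5 Testing a Concurrent Black Box

### 5.1 Lower Bounds

Both lower bounds use the same observation. Suppose that $m$ admissible black boxes differ from $\mathcal A$, and that every test distinguishes at most one of them from $\mathcal A$. Fix the random choices of a tester that makes at most $q$ tests. Its run on $\mathcal A$ coincides with its run on all but at most $q$ of these black boxes. Averaging over the random choices, for one black box the acceptance probability is within $q/m$ of that for $\mathcal A$. Hence $q\ge m/3$.

The first family adapts Vasilevskii's combination locks to traces.

**Proposition 3** *For all $k\ge2|\Sigma|+2$ and $d\ge1$, some closed candidate with $k$ states needs $\Omega(k^2\rho^d)$ tests against closed black boxes with at most $k+d$ states.*

*Proof.* For a trace $y$, let $K(y)$ be the set of words whose trace does not have $y$ as a prefix. This language is prefix-closed and is a union of traces, and $K(\epsilon)=\emptyset$. For $y\ne\epsilon$ and $\sigma\in\Sigma$,
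$$\sigma^{-1}K(y)=\begin{cases}K(y')&\text{if }y=\sigma y',\\ K(y)&\text{if $\sigma$ is independent of all letters of $y$},\\ \Sigma^*&\text{otherwise.}\end{cases}\tag{4}$$
Indeed, a prefix of $\sigma u$ either contains the initial $\sigma$, or is a prefix of $u$ with no letter dependent on $\sigma$. So a nonempty residual of $K(y)$ is either $\Sigma^*$ or $K(y')$ for one of the $c(y)$ nonempty suffixes $y'$ of $y$.

Choose $a$ with $F_a(d)=F(d)$. An isolated letter has only one key of each cost, so we may assume that $a$ has a neighbor $b$. Let $z$ be a chain from $a$ to $a$ that contains all letters of the component of $a$. A tour of a spanning tree gives $|z|\le2|\Sigma|-1$. Choose $h,h'\ge1$, as equal as possible, with $h+h'+|z|+1=k$, and let $f=a^hb^{h'}z$.

The candidate $\mathcal A$ is the minimal automaton of $K(f)$. It has exactly $k$ states. Indeed, $b^{-1}K(f)=\Sigma^*$, and the $|f|$ other residuals $K(y)$ are distinct because the shortest word outside $K(y)$ has length $|y|$.

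For $0\le i<h$, $1\le j\le h'$ and an $a$-key $t$ of cost $d$, let
$$f_{i,t,j}=a^i\,b\,t\,b^jz,\qquad \mathcal L(\mathcal G_{i,t,j})=K(f)\cap K(f_{i,t,j}).$$
The product defining $f_{i,t,j}$ is sequential. Its words are discrepancies, because $a^ib$ leads $\mathcal A$ to the residual $\Sigma^*$.

We count the states of $\mathcal G_{i,t,j}$. For $0\le m\le i$, its residual by $a^m$ is
$$R_m=K(a^{h-m}b^{h'}z)\cap K(a^{i-m}b\,t\,b^jz).$$
Letters outside the component of $a$ leave $R_m$ unchanged. All other letters occur in $z$, so (4) gives the following transitions.

- For $m<i$, the letter $a$ leads from $R_m$ to $R_{m+1}$.
- From $R_i$, the letter $a$ leads to $K(a^{h-i-1}b^{h'}z)$, and $b$ leads to $K(t\,b^jz)$.
- All remaining transitions from the $R_m$ lead to $\Sigma^*$.

Every state is therefore one of the following: one of the $i+1$ residuals $R_m$; one of the $d$ languages $K(t'b^jz)$ with $t'$ a nonempty suffix of $t$; or one of the $k-i-1$ states of $\mathcal A$ not reached by $\epsilon,a,\dots,a^i$. The total is at most $k+d$.

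A test that distinguishes $\mathcal G_{i,t,j}$ from $\mathcal A$ has $f_{i,t,j}$ as a trace prefix. Suppose that it also has the prefix $f_{i',t',j'}$. Projecting on $\{a,b\}$ gives $i=i'$. After cancelling $a^ib$, property (K) gives $t=t'$. After cancelling $t$, projecting again gives $j=j'$. So each test distinguishes at most one of these $hh'F(d)=\Omega(k^2\rho^d)$ black boxes. □

These black boxes need not be products of components. Our second bound shows that, for architectures such as the workers, knowing that the system is a product does not lower the base.

**Proposition 4** *Let $D=\bigcup_i\Sigma_i^2$, and suppose that two distinct letters $a,b$ belong to every $\Sigma_i$. For every $1<\rho'<\rho$, some product $\mathcal A$ needs at least $\rho'^{\,d}$ tests for all large $d$, even if $\mathcal G$ is known to be a product over the same alphabets.*

*Proof.* For every trace $t$, the trace $a;t;a$ is an $a$-key. So $F_a(r)\ge F(r-2)$, and by Proposition 2 we can fix $r$ with $F_a(r)>\rho'^{\,r}$.

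Let $L_i$ consist of the words over $\Sigma_i$ whose projection on $\{a,b\}$ has no factor $b^{r+1}$. The product $L$ of the $L_i$ is defined by the same condition over $\Sigma$. Let $\mathcal A$ be its minimal automaton.

For $a$-keys $t_1,\dots,t_j$ of cost $r$, let $y=t_1\cdots t_jb^{r+1}$. By (K), these $F_a(r)^j$ traces are distinct. In the projection of $y$ on $\{a,b\}$, the factor $b^{r+1}$ occurs only at the end. Hence adding the projection of $y$ on $\Sigma_i$ to $L_i$ gives a prefix-closed language $L_i'$.

A word outside $L$ has its projection outside $L_i$ for every $i$. By the projection lemma, the product of the $L_i'$ is therefore $L$ together with the words of $y$. Its residual by a word that is not a prefix of $y$ is a residual of $L$. So it has at most $c(y)+1=jr+r+2$ extra states.

A test distinguishes this product from $\mathcal A$ only if its shortest initial segment outside $L$ is a word of $y$. This holds for at most one $y$. Taking $j=\lfloor(d-r-2)/r\rfloor$, we need $F_a(r)^j/3$ tests, which exceeds $\rho'^{\,d}$ for large $d$. □

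### 5.2 An Optimal Algorithm

The proof of the Vasilevskii-Chow algorithm shortens a discrepancy whenever two of its prefixes reach the same state. Two prefixes of a trace can have the same length, so we need a tie-breaking rule that is preserved by concatenation. Comparing normal forms does not work. If $a\prec b\prec a'$ and only $a,a'$ commute, then $b$ precedes $a'$, but $ba$ follows the normal form $aa'$ of $a'a$. We use instead an order from the theory of unfoldings, and recall its short proof.

**Proposition 5** [6, 5] *There is a well-order $\lhd$ on traces such that $s\lhd t$ implies $sy\lhd ty$, and such that $s\lhd t$ whenever $s$ is a proper prefix of $t$.*

*Proof.* List the projections $\pi_1,\pi_2,\dots$ on the sets $\{a,b\}$ with $(a,b)\in D$. For $s\ne t$, take the first $i$ with $\pi_i(s)\ne\pi_i(t)$, and compare these two words by length, then lexicographically. This is a restriction of a finite lexicographic product of well-orders, hence a well-order. Appending $y$ changes neither $i$ nor the outcome of the comparison. If $s$ is a proper prefix of $t$, then $\pi_i(s)$ is shorter than $\pi_i(t)$. □

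Let $V$ contain one access sequence for each state of $\mathcal A$, with $\epsilon\in V$. Let $W$ contain $\epsilon$ and, for any two states of $\mathcal A$, a word executable from exactly one of them. As usual, we can take $|W|\le k$, with all words of $V$ and $W$ shorter than $k$.

**Proposition 6** *If $\mathcal L(\mathcal G)\ne\mathcal L(\mathcal A)$, there is a discrepancy $vuw$ with $v\in V$, $w\in W$, $u$ in LNF and $c(u)\le d+1$. Hence $k^2N(d+1)$ tests of length at most $2k+d$ suffice.*

*Proof.* We may assume that $\mathcal G$ is minimal. Add to both automata a state $\bot$, reached by the words that are not executable. In each automaton, equivalent words reach the same state.

Call a pair $(v,t)$, with $v\in V$ and $t$ a trace, *bad* if $vtw$ is a discrepancy for some $w\in W$. Whether a pair is bad depends only on the states that $vt$ reaches in the two automata. A bad pair exists, since $\epsilon\in V\cap W$. Choose one, $(v,t)$, with $t$ minimal for $\lhd$, and suppose that $c(t)\ge d+2$.

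Consider the $k$ pairs $(v',\epsilon)$ with $v'\in V$, and the pairs $(v,s)$ with $s$ a nonempty proper prefix of $t$. These are at least $k+d+1$ pairs. None is bad, by minimality of $t$.

None of these pairs reaches $\bot$ in $\mathcal G$. For $(v',\epsilon)$, this is because $v'$ is executable in $\mathcal A$ and the pair is not bad. If $vs$ reached $\bot$ in $\mathcal G$, it would reach $\bot$ in $\mathcal A$ too, since $(v,s)$ is not bad. Then $(v,t)$ would not be bad.

So two of the pairs reach the same state of $\mathcal G$. As neither is bad, the same words of $W$ are executable after them in $\mathcal A$. They therefore reach the same state of $\mathcal A$ as well. In particular they are not both of the form $(v',\epsilon)$, so their second components differ.

Write the two pairs as $(v_1,s_1)$ and $(v_2,s_2)$ with $s_1\lhd s_2$. Then $s_2\ne\epsilon$, so $v_2=v$ and $t=s_2y$ for some $y$. Now $v_1s_1y$ and $vt$ reach the same states in both automata, so $(v_1,s_1y)$ is bad. But $s_1y\lhd s_2y=t$, a contradiction.

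Thus $c(t)\le d+1$, and we take for $u$ the normal form of $t$. □

The order $\lhd$ is needed only in the proof. The algorithm is the depth first search of [4] with a new stopping condition, started at $u=\epsilon$:

```
Explore(u):
  for each v ∈ V, w ∈ W
     if vuw is a discrepancy then report it and stop;
  for each a ∈ Σ
     if ua is in LNF and c(ua) ≤ d+1 then Explore(ua);
```

Both conditions are inherited by initial segments, so no required word is missed. To check the cost, we enumerate the nonempty downward closed sets of $ua$ breadth first, and stop once $d+2$ have been found. The overhead per test is polynomial in $d$ and $|\Sigma|$.

We can now state the main result.

**Proposition 7** *For $k\ge2|\Sigma|+2$ and $d\ge1$, the worst case number of tests needed to check a closed candidate with $k$ states against $d$ extra states is $\Theta(k^2\rho^d)$. The number of tests needed to learn a closed automaton with at most $n$ states, without an equivalence oracle, is $\Theta(\rho^n)$. The upper bounds are deterministic, and the lower bounds hold for adaptive randomized testers.*

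*Proof.* The first claim follows from Propositions 2, 3 and 6.

For learning, run Angluin's algorithm [1]. It proposes minimal complete automata of strictly increasing size, whose accepting states correspond to distinct nonempty residuals of the target. Its own tests are polynomially many in $n$ and in the length of the discrepancies it receives.

A proposed language may fail to be prefix-closed, or to be a union of traces. Its automaton then yields two words of length $O(n)$ that witness the failure, either $u$ and $ua$, or $uabw$ and $ubaw$ with $(a,b)\in I$. One of the two is a discrepancy, and two tests find it.

Otherwise, deleting the rejecting state, if there is one, gives a closed candidate with $k\le n$ states. We apply Proposition 6 with $d=n-k$. Each value of $k$ occurs at most twice, so these calls use at most $\sum_k2k^2N(n-k+1)=O(\rho^n)$ tests.

Conversely, a learner must distinguish $\Sigma^*$ from each language $K(t)$ with $t$ an $a$-key of cost $n-1$. By (4), these languages have at most $n$ states. By (K), a test distinguishes at most one of them from $\Sigma^*$. So $F(n-1)/3=\Omega(\rho^n)$ tests are needed. □

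*Remark 1.* Proposition 6 also holds for complete automata with arbitrary final states, where a test returns only membership. The proof is the same, without $\bot$. In that model the exponential factor is needed for *every* candidate. Flipping the membership of a single trace $t$ adds at most $c(t)+1$ states, so $N(d-1)/3$ tests are necessary. Neither argument needs an edge in the dependence graph. If all letters commute, $N(r)$ counts the $|\Sigma|$-tuples of positive integers with product at most $r+1$. This is $\Theta(r\log^{|\Sigma|-1}r)$, against $\Theta(r^{|\Sigma|})$ traces of length at most $r$.

## 6 Comparison with One Test per Trace

We first locate $\rho$ up to a factor that does not depend on the alphabet.

**Proposition 8** *We have $\lambda\le\rho\le\frac{1+\sqrt5}2\,\lambda$.*

*Proof.* The first inequality was shown in Section 3. Let $t$ be a pyramid, and let $e_1<\dots<e_j$ be a maximal totally ordered set of its events. The labels of these events form a chain. Split $t$ at them into pyramids $t_1,\dots,t_j$. Every other event is incomparable with some $e_i$, so (1) gives
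$$c(t)\ge2|t|-j=\sum_i(2|t_i|-1).$$

Let $x>0$ satisfy $\lambda x+\lambda^2x^2<1$. We sum over the chain of bases, and apply Proposition 1 at $x^2$ to each factor. Since $1+\mu^2\le\lambda^2$,
$$\sum_{t\text{ pyramid}}x^{c(t)}\le\sum_{j\ge1}|\Sigma|\lambda^{j-1}\Big(\frac{x}{1-\lambda^2x^2}\Big)^j<\infty.$$
Keys are pyramids, so $\sum_rF(r)x^r$ converges, and $x<1/\rho$ by Proposition 2. This holds whenever $\lambda x<2/(1+\sqrt5)$. □

Next, we show that concurrency in a connected architecture always gives an exponential saving.

**Proposition 9** *If the dependence graph is connected and $I\ne\emptyset$, then $\lambda<\rho<\gamma$.*

*Proof.* There are independent letters $a,a'$ with a common neighbor $b$. View $D$ as a directed graph with loops, and attach at $b$ a directed cycle through three new vertices. By the Perron-Frobenius theorem, the closed walks at $b$ in the new graph have a growth rate $\lambda'>\lambda$.

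In such a walk with $r$ edges, replace each passage through the new vertices by the block $aa'$, which has cost 3. The result is a sequential product of blocks, of total cost $r+1$. It determines the walk, since the decomposition into blocks is unique. Hence $\rho\ge\lambda'>\lambda$.

In particular $\lambda<\gamma$, and we fix $\beta$ strictly between them. By continuity, there is $\eta\in(0,1)$ such that the matrix with entries 1 on $D$ and $\eta$ on $I$ has largest eigenvalue at most $\beta$. Choose $\delta\in(0,1)$ with $\beta\eta^{-\delta}<\gamma$.

By (1), a trace of cost at most $r$ has length at most $(1-\delta)r$, or has at most $\delta r$ incomparable pairs. There are at most $\gamma^{(1-\delta)r+o(r)}$ traces of the first kind.

Give a word the weight $\eta^m$, where $m$ is its number of adjacent pairs of independent letters. The words of length at most $r$ have total weight $O(\beta^r)$. Adjacent independent letters are incomparable events, so each word of a trace of the second kind has weight at least $\eta^{\delta r}$. There are thus $O(\beta^r\eta^{-\delta r})$ traces of that kind. It follows that $\rho\le\max(\gamma^{1-\delta},\beta\eta^{-\delta})<\gamma$. □

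We now return to the workers. A trace is uniquely a sequence of rounds $a_1^{m_1}\cdots a_l^{m_l}$, possibly empty, separated by global actions. A round together with the next global action has length $1+\sum_im_i$ and cost $\prod_i(m_i+1)$. Hence $1/\gamma$ and $1/\rho$ are the roots in $(0,1)$ of, respectively,
$$2x=(1-x)^l\qquad\text{and}\qquad2\sum_{m\ge1}\tau_l(m)\,x^m=1,$$
where $\tau_l(m)$ counts the ordered factorizations of $m$ into $l$ positive integers. Moreover, $\lambda=(3+\sqrt{1+8l})/2$. The table gives the rounded factor by which each extra state multiplies the number of tests.

| workers | Vasilevskii-Chow ($l+2$) | LNF [4] ($\gamma$) | optimal ($\rho$) | eigenvalue $\lambda$ |
|---|---|---|---|---|
| 10 | 12 | 7.8 | 6.2 | 6.0 |
| 100 | 102 | 35.3 | 16.8 | 15.7 |
| 1000 | 1002 | 214.4 | 50.4 | 46.2 |

As $l$ grows, $\gamma\sim l/\ln l$, while $\rho=\Theta(\sqrt l)$ with absolute constants by Proposition 8. Thus $\rho=\gamma^{1/2+o(1)}$. By Proposition 1, no architecture achieves an exponent below $1/2$. By Proposition 4, the base $\rho$ is optimal here even for testers that know the system to be a product of workers.

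## 7 Conclusion

Partial order reduction was brought to conformance testing in [4], as a way to avoid testing equivalent sequences. We showed that it can go further, because a trace with too many prefixes is never needed to expose a fault of a small system. Bounding the number of prefixes instead of the length is a small change to the existing algorithm. It gives $\Theta(k^2\rho^d)$ tests, which is optimal in the worst case up to a factor depending only on the alphabet and its dependence relation.

We have not implemented the algorithm, and the table compares asymptotic rates only. Our general lower bound concerns testers whose structural knowledge is the independence relation. Knowing that the system is a product does not lower the base when two actions are global, and we leave open the optimal base for products over other architectures.

## References

1. D. Angluin. Learning Regular Sets from Queries and Counterexamples. *Information and Computation*, 75, p.87-106, 1987.
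2. T.S. Chow. Testing Software Design Modeled by Finite-State Machines. *IEEE Transactions on Software Engineering*, SE-4, p.178-187, 1978.
3. V. Diekert and G. Rozenberg, editors. *The Book of Traces*. World Scientific, 1995.
4. E. Elkind, B. Genest, D. Peled and H. Qu. Grey-Box Checking. In *FORTE'06*, LNCS, 2006.
5. J. Esparza and K. Heljanko. *Unfoldings: A Partial-Order Approach to Model Checking*. Springer, 2008.
6. J. Esparza and S. Römer. An Unfolding Algorithm for Synchronous Products of Transition Systems. In *CONCUR'99*, LNCS, 1999.
7. M. Goldwurm. Probabilistic Estimation of the Number of Prefixes of a Trace. *Theoretical Computer Science*, 92(2), p.249-268, 1992.
8. L. Henry, T. Neele, M.R. Mousavi and M. Sammartino. A Detailed Account of Compositional Automata Learning through Alphabet Refinement. arXiv:2504.16624, 2025.
9. B. Kocsis, R. Koenders, J. Moerman and J. Rot. Complete Test Suites for Effectful Automata. arXiv:2611.26535, 2026.
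10. L. Kruger, S. Junges and J. Rot. Small Test Suites for Active Automata Learning. arXiv:2401.12703, 2024.
11. A. Larrauri and R. Bloem. Conformance Testing of Mealy Machines Under Input Restrictions. arXiv:2206.07441, 2022.
12. P. Niebert, M. Huhn, S. Zennou and D. Lugiez. Local First Search: A New Paradigm for Partial Order Reductions. In *CONCUR'01*, LNCS, 2001.
13. D. Peled, M. Vardi and M. Yannakakis. Black Box Checking. In *FORTE/PSTV'99*, 1999.
14. C. Rodríguez, M. Sousa, S. Sharma and D. Kroening. Unfolding-based Partial Order Reduction. In *CONCUR'15*, 2015.
15. M.P. Vasilevskii. Failure Diagnosis of Automata. *Kibernetika*, no 4, p.98-108, 1973.
16. G.X. Viennot. Heaps of Pieces, I: Basic Definitions and Combinatorial Lemmas. In *Combinatoire énumérative*, Lecture Notes in Mathematics 1234, 1986.
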